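\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SRPT}{\mathrm{SRPT}_{1,N}}
\newcommand{\nv}{n_{\mathrm{virt}}}

\title{Order-Optimal Non-Clairvoyant Scheduling of Preemptive Multitask Jobs with Poisson Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multitask jobs that arrive at $N$ identical machines as a Poisson process with load $\rho<1$. Each job is a directed acyclic graph of preemptive tasks, drawn independently from a common distribution, and its tasks may run in parallel. The scheduler knows the arrival rate and the distribution. It does not know the size, the task lengths or the graph of any individual job. We give a randomized algorithm, Lagged Multilevel Feedback (L-MLF), whose mean response time is $O(\log\frac{e}{1-\rho})$ times that of the best offline schedule. The hidden constant is absolute: the bound holds for every $N$, every load and every job distribution with finite mean workload, and no extra speed is used. For every $N$ and $\rho$ there is a job distribution on which no non-clairvoyant algorithm does better, up to a constant factor. Thus the optimal ratio for parallel jobs on any number of machines has the same order as on one machine. The upper bound is proved against the mean critical path length plus the mean response time of SRPT on a single machine of speed $N$. Against this benchmark, a factor $\Omega(\sqrt{\log(1/(1-\rho))})$ can be unavoidable even for online algorithms that see each job completely on arrival.
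\end{abstract}

\section{Introduction}
The response time of a job is the time from its arrival to its completion, and its mean is the usual measure of how well a scheduler performs. On one preemptive machine this objective is well understood. When job sizes are known, the shortest remaining processing time (SRPT) rule is optimal~\cite{schrage}. When they are unknown, Bansal, Kamphorst and Zwart~\cite{bkz} showed, under a moment assumption, that the loss in heavy traffic is a factor $O(\log\frac1{1-\rho})$ at load $\rho$, and that this order cannot be improved.

A job in a computing cluster is usually a collection of tasks. Some of them can run at the same time, while others must wait for their predecessors. The number of machines that a job can use therefore changes as it runs, and the scheduler seldom knows these changes, or the size of the job, in advance. For a \emph{single} job this causes little trouble. By Graham's bound~\cite{graham}, greedy scheduling finishes within the total workload divided by $N$ plus the length of the critical path, and each term is a lower bound on the optimum.

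A \emph{stream} of jobs has two corresponding lower bounds. One is the mean critical path length. The other is the mean response time of SRPT on one machine of speed $N$, which we denote by $\SRPT$. Li and Shroff~\cite{lishroff} compare their Modified SRPT (M-SRPT) algorithm with the second bound, for known job sizes and fixed $N$. This leaves the following question: \emph{how close to optimal can multitask jobs be scheduled when the number of machines is arbitrary and nothing is known about individual jobs?}

\paragraph{Related Work.}
For single-task jobs on a fixed number of machines, SRPT and the Gittins policy are optimal in heavy traffic for known and unknown sizes respectively, under conditions slightly stronger than finite variance~\cite{gsh,sgh}. Li and Shroff~\cite{lishroff} carry the first result over to multitask jobs with non-preemptive tasks. Li~\cite{li} adds results for unknown sizes, and describes the allocation of machines to parallel tasks as open. The error terms in these works grow with $N$.

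For parallel jobs, Berg, Moseley, Wang and Harchol-Balter~\cite{berg} find asymptotically optimal policies in two opposite scaling regimes, when each job class has exponential sizes and a fixed degree of parallelism. For jobs with a fixed degree of parallelism and general sizes, the store-and-forward bound of Bonald and Prouti\`ere~\cite{bp} shows that balanced fairness achieves the critical path length plus the response time of processor sharing. That bound is uniform in $N$. However, for heavy-tailed sizes processor sharing can be worse than SRPT by a factor of order $1/((1-\rho)\log\frac1{1-\rho})$; see~\cite{bkz}.

With adversarial arrivals, the competitive ratio of non-clairvoyant algorithms is unbounded already on one machine~\cite{mpt}. Agrawal, Li, Lu and Moseley~\cite{allm} obtain a bounded ratio for jobs with precedence constraints by using machines of speed $1+\epsilon$, and the ratio is polynomial in $1/\epsilon$.

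The closest result to ours is that of~\cite{bkz}, which analyzes randomized multilevel feedback~\cite{kp,bl}. It concerns one machine and assumes a finite moment of order greater than two. On the other hand, it allows renewal arrivals and its algorithm does not use the distribution, so our theorem does not contain it. We know of no earlier non-clairvoyant guarantee for parallel jobs that is polylogarithmic in $1/(1-\rho)$ and independent of $N$.

\paragraph{Contributions.}
Throughout the paper, arrivals are Poisson, jobs are independent and identically distributed, and tasks are preemptive. Algorithms may depend on the arrival rate and the job distribution. Write $\Lambda=\ln\frac{e}{1-\rho}$.
\begin{itemize}
\item We design a non-clairvoyant algorithm, L-MLF, whose mean response time is $O(\Lambda)$ times the sum of the two lower bounds above (Theorem~\ref{thm:main}). The constant does not depend on $N$, the precedence constraints or the size distribution.
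\item For every $N$ and $\rho$, we give a job distribution on which every non-clairvoyant algorithm is a factor $\Omega(\Lambda)$ from optimal (Proposition~\ref{prop:blind}). The best possible ratio is therefore $\Theta(\Lambda)$. In contrast, M-SRPT, which knows the sizes, can be a factor $\Omega(1/((1-\rho)\Lambda))$ from optimal when $N=(1-\rho)^{-2}$ (Proposition~\ref{prop:msrpt}).
\item We show that Graham's bound has no constant-factor counterpart for online algorithms. On a family of instances with $N\to\infty$ and $\rho\to1$, every online algorithm exceeds the sum of the two lower bounds by a factor $\Omega(\sqrt\Lambda)$, even if it sees each job completely on arrival (Proposition~\ref{prop:graham}).
\end{itemize}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:challenges} explains the difficulties and our approach. Section~\ref{sec:alg} presents the algorithm, its sample path analysis and the lower bounds on the ratio. Section~\ref{sec:poisson} contains the stochastic analysis, and Section~\ref{sec:conclusion} concludes.

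\section{Model and preliminaries}\label{sec:model}
\paragraph{Job Model.}
There are $N$ machines of unit speed. A job is a finite directed acyclic graph whose vertices are tasks with positive lengths. A task is \emph{ready} if it is unfinished and all its predecessors are finished. Tasks are preemptive and machines can be time-shared: at each time, every ready task receives a rate in $[0,1]$, and the rates sum to at most $N$. A job leaves when its last task finishes.

The \emph{size} $S$ of a job is the total length of its tasks divided by $N$. We measure work in this unit, so the $N$ machines together have capacity $1$. The \emph{span} $\sigma$ of a job is the largest total length of a path in its graph.

\paragraph{Stochastic Model.}
The system starts empty at time $0$. Jobs arrive as a Poisson process of rate $\lambda$ and are drawn independently from a common distribution, with $\rho=\lambda\E[S]<1$. We put $\eps=1-\rho$. If $n^\pi(t)$ is the number of unfinished jobs under algorithm $\pi$, then, following Little's law, we define the mean response time as
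\[
F^\pi=\limsup_{T\to\infty}\frac1{\lambda T}\int_0^T\E[n^\pi(t)]\,dt .
\]

\begin{definition}[Non-clairvoyant algorithm]
An algorithm is online if it has no information about future arrivals. It is non-clairvoyant if, in addition, it observes only which tasks of each job are ready and when they finish. In both cases it may use randomness, the rate $\lambda$ and the job distribution.
\end{definition}

\begin{definition}[Competitive ratio]
Let $F^*$ be the infimum of $F^\pi$ over all algorithms, including offline ones. The competitive ratio of $\pi$, for a given rate and job distribution, is $F^\pi/F^*$.
\end{definition}

Put $L_1=\lambda\E[\sigma]$ and $L_2=\lambda F^{\SRPT}$. No job finishes in less time than its span. A machine of speed $N$ can imitate any schedule, and SRPT minimizes the number of jobs on that machine at all times~\cite{schrage}. Hence
\begin{equation}\label{eq:lb}
\lambda F^*\ge\max\{L_1,L_2\}.
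\end{equation}
Define
\[
\delta(x)=1-\lambda\E[\min(S,x)],\qquad V(x)=\lambda\E[\min(S,x)^2],\qquad \rho(x)=\lambda\E[S\mathbf 1\{S\le x\}].
\]
The function $\delta$ decreases continuously from $1$ to $\eps$, with right derivative $-\lambda\Prob(S>x)$. We use the Schrage--Miller formula~\cite{sm} in the following integrated form, which is valid for every size distribution (see~\cite{sgh}):
\begin{equation}\label{eq:srpt}
L_2=\int_0^\infty\frac{V(r)}{2r^2(1-\rho(r))}\,dr .
\end{equation}
We also use the product form of the preemptive last-come-first-served (LCFS) queue.

\begin{fact}[{\cite[Section 3.3]{kelly}, \cite{barbour}}]\label{fact:lcfs}
Consider a stationary preemptive LCFS queue with Poisson arrivals and load $u<1$. Suppose that customers have i.i.d.\ types, which determine their service times.
\begin{enumerate}
\item[(i)] The queue holds $i$ customers with probability $(1-u)u^i$. Given this number, their pairs of type and attained service are i.i.d., with a law that does not depend on $i$.
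\item[(ii)] The departures, marked by their types, form a Poisson process with the same law as the arrivals. The departures before time $t$ are independent of the state at time $t$.
\end{enumerate}
\end{fact}

The fact is usually stated for countably many classes with general service times. The version above follows by applying it to increasingly fine finite partitions of the type space.

\subsection{Notations}
We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$ for an \emph{absolute} constant $C$, and we use $\Omega$ and $\Theta$ in the same sense. The letter $C$ denotes absolute constants whose value may change. Table~\ref{tab} lists the main symbols.

\begin{table}[h]
\centering
\begin{tabular}{rl}
\toprule
$S$, $\sigma$ & size and span of a job\\
$\eps$, $\Lambda$ & $1-\rho$ and $\ln(e/\eps)$\\
$L_1$, $L_2$ & the two lower bounds in \eqref{eq:lb}\\
$y_k$, $\Delta_k$, $\rho_k$ & endpoint, length and load of stage $k\le K$\\
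$x_g$, $z_g$ & endpoint of level $g\le G$, and start of its last stage\\
$\delta_g$ & mean capacity not needed by levels $1,\dots,g$\\
$d_g$, $\tau_g$ & padded demand and clock of level $g$\\
$Q_g$, $w_g$ & backlog of levels $1,\dots,g$, and its threshold\\
\bottomrule
\end{tabular}
\caption{Main symbols}\label{tab}
\end{table}

\section{Challenges with parallel tasks}\label{sec:challenges}
To compete with SRPT, a scheduler must favor jobs that have received little service. If these jobs are highly parallel, strict priority leaves capacity to the older jobs in short bursts, during which all machines are free. Older jobs with few ready tasks cannot use such bursts. On average only a fraction $\eps$ of the capacity can go unused, so the older jobs pile up. The scheduler must therefore smooth the capacity that it passes on, and must do so at every scale of job size. It also cannot predict how many machines a job will accept, and its own decisions may bring many jobs into narrow phases at the same time.

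We separate these problems. We first define a \emph{virtual system} of LCFS queues, in which each group of jobs demands capacity at an almost constant rate. The real system then replays each group on its own \emph{clock}, which lags behind real time and can run fast or slow. The virtual system is unaffected by the clocks, so it keeps its independence properties. The lag of a group is a stock of work with which it absorbs fluctuations in the capacity offered to it.

Three ingredients come from earlier work. Grouping jobs by attained service is the idea of multilevel feedback~\cite{kp,bl}. Emulating a product-form network is a method used for switched networks by Shah, Walton and Zhong~\cite{swz}. Safety stocks of logarithmic size appear in the threshold policy of Bell and Williams~\cite{bw}.

\section{Lagged MLF Algorithm and Competitive Ratio Analysis}\label{sec:alg}
We describe and analyze the algorithm for $\eps\le1/32$. For $\eps>1/32$, L-MLF is the simpler rule of Appendix~\ref{app:light}. Set
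\[
K=\lfloor\log_{32}(1/\eps)\rfloor,\qquad B=\eps^{-1/K}\in[32,1024),\qquad \zeta=\frac1{8B},\qquad R=2\Lambda .
\]
Then $\Lambda\ge4$, $K\le\ln(1/\eps)$ and $K\eps\le1/32$. Both $B$ and $1/\zeta$ are bounded by absolute constants.

\paragraph{Stages and levels.}
Define $y_k$ by $\delta(y_k)=B^{-k}$ for $0\le k<K$, and let $y_K=\infty$ and $\Delta_k=y_k-y_{k-1}$. An unfinished job is in \emph{stage} $k$ if the work it has received lies in $[y_{k-1},y_k)$. The load of stage $k$ is $\rho_k=(B-1)B^{-k}$.

We group the stages into levels so that the last stage of each level is not too short. This limits the number of jobs that enter the next level. The following lemma is proved in Appendix~\ref{app:levels}.

\begin{lemma}\label{lem:levels}
There are indices $0=k_0<k_1<\dots<k_G=K$, with $k_1=1$, such that $x_g=y_{k_g}$, $z_g=y_{k_g-1}$ and $\kappa_g=x_g/\Delta_{k_g}$ satisfy, for $1\le g<G$,
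\[
x_{g+1}\ge16x_g,\qquad x_g\le z_{g+1}\le32x_g,\qquad 1\le\kappa_g\le6K,\qquad \kappa_g^2\le36B\,\frac{\delta(x_g)}{\delta(2x_g)} .
\]
\end{lemma}

\emph{Level} $g$ consists of stages $k_{g-1}+1,\dots,k_g$. We write $\delta_g=B^{-k_g}$, so that $\delta_0=1$ and $\delta_G=\eps$.

\paragraph{The virtual system.}
All ready tasks of a job will always run at a common rate. The job then passes through the same sequence of states, whatever that rate is. At rate $1$ it finishes in time $\sigma$. Let $\sigma^{(k)}$ be the part of this time spent in stage $k$, and let $\ell_k=\lambda\E[\sigma^{(k)}]$. Then $\sum_k\ell_k=L_1$.

In the virtual system, stage $k$ has $m_k$ \emph{lanes} of capacity $\theta_k$, where
\[
m_k=\lceil C_0\Lambda(1+\ell_k)\rceil,\qquad \theta_k=(1+\zeta)\rho_k/m_k ,
\]
and $C_0$ is a sufficiently large absolute constant. A job entering the stage joins a uniformly random lane. Each lane serves its most recent job. If that job has $c$ ready tasks, each of them runs at rate $\min\{1/R,\,N\theta_k/c\}$.

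A job with work $s$ in stage $k$ needs at most $R\sigma^{(k)}+s/\theta_k$ units of lane time. Each lane is therefore an LCFS queue with load at most
\[
\frac{R\ell_k}{m_k}+\frac1{1+\zeta}\le1-\frac\zeta2 .
\]
We take the virtual system to be stationary on the whole time axis. Its arrivals after time $0$ are the real jobs. The jobs present at time $0$ are fictitious, and the algorithm samples them from the stationary distribution. Capacity assigned to a fictitious job is left idle.

Apply Fact~\ref{fact:lcfs} to the stages in order. The marked input and output of each stage are Poisson, and the lanes of one stage have independent inputs. The states of all lanes at a fixed time are independent, because the states of later stages are determined by past departures from earlier ones and by fresh lane choices. The number $\nv$ of jobs in the virtual system satisfies
\begin{equation}\label{eq:nv}
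\E[\nv]\le\frac2\zeta\sum_km_k\lesssim\Lambda(K+L_1).
\end{equation}

Let $D_k(t)$ be the rate at which the virtual system does work in stage $k$. Then $\E[D_k(t)]=\rho_k$ and $D_k(t)\le(1+\zeta)\rho_k$. Define the \emph{padded demands} of a stage and of a level by
\[
\hat D_k(t)=\max\{D_k(t),(1-\zeta)\rho_k\},\qquad d_g(t)=\sum_{k_{g-1}<k\le k_g}\hat D_k(t).
\]
At all times,
\begin{equation}\label{eq:d}
|\hat D_{k_g}(t)-\rho_{k_g}|\le\delta_g/8,\qquad \tfrac34\delta_{g-1}\le d_g(t)\le\tfrac32\delta_{g-1},\qquad \sum_gd_g(t)\le2 .
\end{equation}

\paragraph{The real system.}
Each level has a clock $\tau_g(t)$, and we put $\tau_0(t)=t$. By real time $t$, the machines have done exactly the work that level $g$ of the virtual system does during $[0,\tau_g(t)]$. The clock speeds are set in slots of length $h=\eps^2/(\lambda R)$, using the constants
\[
b_g=\min\{\delta_{g-1}/2,\ \Lambda\delta_g\},\qquad \eps_g=16^{\,g-G-1}\eps .
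\]
In the algorithm, $I_g$ is the capacity that levels $1,\dots,g$ pass on, and $\Phi_g$ records the capacity that level $g$ has recently lost. A loss raises the threshold $w_g$, so that a larger stock of work is kept afterwards.

\begin{algo}[Lagged Multilevel Feedback, L-MLF]\label{alg}
Initially $\tau_g=\Phi_g=0$ for all $g$. In each slot $[t,t+h)$, do the following, using the values at time $t$.
\begin{enumerate}
\item Set $w_0=0$ and $w_g=4w_{g-1}+2\Phi_g$ for $g=1,\dots,G$.
\item Call level $g$ \emph{low} if $\frac32\sum_{f=1}^g\delta_{f-1}(t-\tau_f)\le w_g$.
\item Set $I_0=1$ and $I_{G+1}=0$. For $g=G,\dots,1$, set $I_g=b_g$ if level $g$ is low, and $I_g=I_{g+1}$ otherwise. Offer level $g$ the capacity $J_g=I_{g-1}-I_g$.
\item If $\tau_{g-1}-\tau_g\ge Rh$, run level $g$ during the slot with clock speed $\tau_g'=J_g/d_g(\tau_g)$, where $d_g$ is evaluated at the moving clock, and set $\xi_g=0$. Otherwise stop its clock for the slot, and record the \emph{loss} $\xi_g=J_gh$.
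\item At the end of the slot, replace $\Phi_g$ by $(\Phi_g-\eps_gh)^++\xi_g$.
\end{enumerate}
\end{algo}

\subsection{Performance Analysis}
The guarantee for L-MLF is as follows.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every $N$, every Poisson arrival rate and every distribution of jobs with preemptive tasks and load $\rho<1$, L-MLF with the parameters above is a feasible non-clairvoyant algorithm, and
\[
F^{\mathrm{L\text{-}MLF}}\le C\ln\frac e{1-\rho}\cdot\Big(\E[\sigma]+F^{\SRPT}\Big)\le2C\ln\frac e{1-\rho}\cdot F^* .
\]
\end{theorem}

Here we check feasibility and bound the lags on every sample path. The proof is finished in Section~\ref{sec:poisson}.

We have $b_g\ge4\delta_g$ and $b_{g+1}\le\delta_g/2$. Step 3 therefore gives
\begin{equation}\label{eq:I}
I_{g+1}\le I_g\le b_g,\qquad I_g\le\delta_g/2\ \text{ if level $g$ is not low},\qquad 0\le J_g\le\Lambda\delta_{g-1}.
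\end{equation}
By \eqref{eq:d}, every clock has speed at most $R$, so no task runs at a rate above $1$. Level $g$ uses capacity at most $J_g$, and $\sum_gJ_g\le1$. The test in step 4 keeps $\tau_0\ge\tau_1\ge\dots\ge\tau_G$, so every job passes through its levels in order. Hence the schedule is feasible.

The ordering of the clocks also shows that the virtual arrivals to level $g$ up to time $\tau_g$ have already been observed. A job in level $g$ at virtual time $\tau_g$ is in the same state as the real job, so its ready tasks are visible. The algorithm can thus simulate the lanes and evaluate $d_g(\tau_g)$ without clairvoyance.

Define the cumulative padded demand and the \emph{backlog} of the first $g$ levels by
\[
\hat A_g(s,t)=\sum_{f=1}^g\int_s^td_f(u)\,du,\qquad Q_g(t)=\sum_{f=1}^g\int_{\tau_f(t)}^td_f(u)\,du .
\]
We bound the backlog by quantities that depend only on the virtual system:
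\begin{align*}
U_g(t)&=\sup_{s\le t}\big[\hat A_g(s,t)-(1-\tfrac34\delta_g)(t-s)\big],\\
Z_g(t)&=\sup_{s\le t}\big[(1-b_g)(t-s)-\hat A_g(s,t)\big],\qquad
Z_g^*(t)=\sup_{s\le t}\big[Z_g(s)-\eps^2(t-s)\big].
\end{align*}
Here $U_g$ measures an excess of demand, $Z_g$ measures a shortage, and $Z_g^*$ is the largest recent shortage.

\begin{lemma}\label{lem:path}
At every slot boundary $t$ and for every $g$,
\[
Q_g(t)\le U_g(t)+\sum_{f=1}^g8^{\,g-f}\big(3Z_f^*(t)+13Rh\big).
\]
\end{lemma}

\begin{proof}
All times in this proof are slot boundaries, and $\xi_g(t)$ and $I_g(t)$ refer to the slot that starts at $t$. Level $f$ processes $J_fh-\xi_f$ units of padded demand in a slot. Therefore
\begin{equation}\label{eq:Q}
Q_g(t+h)-Q_g(t)=\hat A_g(t,t+h)-(1-I_g(t))h+\sum_{f\le g}\xi_f(t).
\end{equation}
By \eqref{eq:d}, the quantity tested in step 2 lies between $Q_g$ and $2Q_g$. So a low level has $Q_g\le w_g$, and a level with $Q_g\le w_g/2$ is low. Step 5 gives
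\begin{equation}\label{eq:Phi}
\xi_g(t)-\eps_gh\le\Phi_g(t+h)-\Phi_g(t)\le\xi_g(t).
\end{equation}
Since $w_g=2\sum_{f\le g}4^{g-f}\Phi_f$ and $\eps_f=16^{f-g}\eps_g$, it follows that
\begin{equation}\label{eq:w}
w_g(s)\le w_g(t)+\tfrac83\eps_g(t-s)\qquad\text{for }s\le t.
\end{equation}

\emph{Step 1: losses occur only when the backlog is small.}
Suppose that $\xi_g(t)>0$. Then $\tau_{g-1}-\tau_g<Rh$ and $J_g>0$. If $g\ge2$, the second condition forces level $g-1$ to be low, so $Q_{g-1}\le w_{g-1}$. Also, by \eqref{eq:d} and $\frac32\delta_{g-1}\le\frac34\delta_{g-2}$,
\[
Q_g-Q_{g-1}\le\tfrac32\delta_{g-1}(t-\tau_{g-1}+Rh)\le Q_{g-1}+2Rh .
\]
If $g=1$, then $Q_1\le2Rh$ directly. In both cases,
\begin{equation}\label{eq:loss}
\xi_g(t)>0\quad\Longrightarrow\quad Q_g(t)\le2w_{g-1}(t)+2Rh .
\end{equation}

\emph{Step 2: the threshold is bounded by the shortage.}
Let $X=w_g/2-Q_g=2w_{g-1}+\Phi_g-Q_g$. Given $t$, let $s\le t$ be the last time with $X(s)\le0$. It exists because $X(0)=0$. In every slot of $[s,t)$ except possibly the first, level $g$ is low and $I_g=b_g$. Sum \eqref{eq:Q} and the upper bound in \eqref{eq:Phi} over these slots. The losses of level $g$ cancel, and those of earlier levels only decrease $X$. We obtain
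\[
X(t)\le2w_{g-1}(t)+(1-b_g)(t-s)-\hat A_g(s,t)+h\le2w_{g-1}(t)+Z_g(t)+h .
\]
If $\xi_g(t)>0$, then \eqref{eq:loss} gives $\Phi_g(t)\le X(t)+2Rh$. Since $\xi_g(t)\le h$,
\[
\xi_g(t)>0\quad\Longrightarrow\quad\Phi_g(t+h)\le2w_{g-1}(t)+Z_g(t)+3Rh .
\]
Now take any $t$ with $\Phi_g(t)>0$, and let $s<t$ be the last time with $\xi_g(s)>0$. Then
\begin{align*}
\Phi_g(t)&=\Phi_g(s+h)-\eps_g(t-s-h)\\
&\le2w_{g-1}(s)+Z_g(s)-\eps_g(t-s)+4Rh\\
&\le2w_{g-1}(t)+Z_g(s)-\tfrac23\eps_g(t-s)+4Rh ,
\end{align*}
where the last line uses \eqref{eq:w} for level $g-1$. We have $\frac23\eps_g\ge32^{-G}\eps\ge\eps^2$. Hence $\Phi_g\le2w_{g-1}+Z_g^*+4Rh$ at all times. This gives $w_g\le8w_{g-1}+2Z_g^*+8Rh$, and so
\begin{equation}\label{eq:wbound}
w_g(t)\le\sum_{f\le g}8^{\,g-f}\big(2Z_f^*(t)+8Rh\big).
\end{equation}

\emph{Step 3: the backlog is bounded by the threshold and the excess.}
Let $s\le t$ be the last time at which level $g$ is low. It exists because every level is low at time $0$. Then $Q_g(s)\le w_g(s)$, and $I_g\le\delta_g/2$ in every slot of $[s,t)$ except the first. By \eqref{eq:Phi}, the total loss of level $f$ during $[s,t)$ is at most $\Phi_f(t)+\eps_f(t-s)$. Summing \eqref{eq:Q} gives
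\[
Q_g(t)\le w_g(s)+\hat A_g(s,t)-(1-\tfrac12\delta_g)(t-s)+h+\sum_{f\le g}\big(\Phi_f(t)+\eps_f(t-s)\big).
\]
Apply \eqref{eq:w}. Note that $\sum_{f\le g}\Phi_f\le w_g/2$ and $\frac83\eps_g+\sum_{f\le g}\eps_f\le4\eps_g\le\delta_g/4$. The result is $Q_g(t)\le\frac32w_g(t)+U_g(t)+h$, and \eqref{eq:wbound} finishes the proof.
\end{proof}

\subsection{Competitive ratio lower bound}
The logarithm in Theorem~\ref{thm:main} is necessary for every number of machines. The argument is the M/M/1 example of~\cite{bansal,bkz}, placed inside a parallel job.

\begin{proposition}\label{prop:blind}
For every $N$ and $\rho\in(0,1)$, there are a rate and a job distribution with load $\rho$ for which every non-clairvoyant algorithm has competitive ratio $\Omega(\Lambda)$.
\end{proposition}

\begin{proof}
We may assume $\rho\ge3/4$, since otherwise $\Lambda=O(1)$. A job has $i$ layers with probability $2^{-i}$, for $i\ge1$. Each layer consists of $N$ unit tasks, all of which precede all tasks of the next layer. Thus $\E[S]=2$, $\E[S^2]=6$ and $\lambda=\rho/2$.

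Every job can use all $N$ machines at all times, so $\lambda F^*=L_2$. We have $V(r)\le\min\{3,r^2\}$ and $1-\rho(r)\ge\max\{\eps,2^{-r}/4\}$. Splitting \eqref{eq:srpt} at $r_0=\frac12\log_2(1/\eps)$ gives
\[
L_2\lesssim\eps^{-1/2}+\frac1{\eps r_0}\lesssim\frac1{\eps\Lambda}.
\]

Given the observations of a non-clairvoyant algorithm $\pi$, an unfinished job has on average one layer after its current one. Its expected remaining work is therefore at most $2$. The total remaining work is at least that of the M/GI/1 queue, whose mean tends to $\lambda\E[S^2]/(2\eps)$. Hence $\lambda F^\pi\ge3\rho/(4\eps)$.
\end{proof}

Strict priority cannot replace the smoothing in L-MLF, even when sizes are known. With preemptive tasks, M-SRPT~\cite{lishroff} goes through the jobs in increasing order of remaining work, and gives a machine to each ready task until no machine is left.

\begin{proposition}\label{prop:msrpt}
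For every integer $M\ge3$ there is an instance with independent tasks, $N=M^2$ and $\rho=1-1/M$, on which M-SRPT has competitive ratio $\Omega(M/\log M)$.
\end{proposition}

\begin{proof}
Small jobs have $NM$ tasks of length $1/(NM)$ and arrive at rate $N(1-2/M)$. Large jobs have one task of length $2$ and arrive at rate $M/2$. Then $L_1\le M+1$. Comparison with processor sharing gives $L_2\le\rho/\eps\le M$. By Theorem~\ref{thm:main}, $\lambda F^*\lesssim M\log M$.

Consider a large job under M-SRPT, and let $t$ be the time from its arrival until it has run for one time unit. During this period every small job has priority over it. Whenever it runs, each small job present therefore has fewer than $N$ unfinished tasks, and needs at most $1/M$ further machine time. So each small job that arrives in the period receives at least $1-1/M$ units of machine time while the large job waits.

Let $\mathcal N(u)$ count the small arrivals in the first $u$ time units of the period. We have shown that $t-(1-1/M)\mathcal N(t)/N\ge1$. The process $u-(1-1/M)\mathcal N(u)/N$ has positive drift at most $3/M$ and no upward jumps. By Wald's identity, its mean time to reach $1$ is at least $M/3$. Hence $\E[t]\ge M/3$ and $\lambda F^{\mathrm{M\text{-}SRPT}}\ge M^2/6$.
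\end{proof}

This does not conflict with the heavy traffic theorem of~\cite{lishroff}, where $N$ is fixed. It does show that, once tasks of one job may run in parallel, the competitive ratio of M-SRPT is not bounded in terms of the ratio of job sizes alone, which here is $2$.

\section{Order Optimality of Lagged MLF with Poisson Arrival}\label{sec:poisson}
We now bound the expectations of $U_g$ and $Z_g^*$, and compare the resulting lags with $L_2$. These processes are stationary, so we often omit the time argument.

\subsection{Average backlog bound}
The first lemma shows that padding uses little capacity. A low demand is unlikely at any fixed time, but we must also exclude long periods of low demand, although spans are only assumed to have a finite mean. The LCFS order makes this possible.

\begin{lemma}\label{lem:pad}
For $k<K$, let $Y_k(t)=\sup_{s\le t}\big[\int_s^t(\hat D_k-D_k)\,du-\eps^2(t-s)\big]$. If $C_0$ is large enough, then $\E[Y_k]\le\Delta_k$.
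\end{lemma}

\begin{proof}
Let $H=4m_k\Delta_k/(\zeta^2\rho_k)$. Let $D^H(t)\le D_k(t)$ be the rate of work on jobs that entered stage $k$ during $(t-H,t]$. Under LCFS, older jobs have no effect on these jobs. Hence $D^H(t)$ is a function of the arrivals to the lanes in $(t-H,t]$, and it is a sum of $m_k$ independent terms in $[0,\theta_k]$.

A job has at most $\Delta_k$ work in the stage. By Markov's inequality and Little's law, jobs that stay in the stage longer than $H$ arrive at rate at most $2m_k/(\zeta H)$. Therefore
\[
\E[D^H(t)]\ge\rho_k-\frac{2m_k\Delta_k}{\zeta H}=(1-\zeta/2)\rho_k .
\]
Let $\chi(t)$ be the indicator of the event $D^H(t)<(1-\zeta)\rho_k$. Then $\hat D_k-D_k\le\chi$, and Hoeffding's inequality gives $\E[\chi(t)]\le q:=e^{-\zeta^2m_k/4}$. Since $m_k\ge C_0\Lambda$, we may assume that $q\le\eps^2/2$.

Let $X_i\in[0,1]$ be the average of $\chi$ over $[t-iH,t-(i-1)H]$. Its mean and variance are at most $q$. The $X_i$ with even index are i.i.d., and so are those with odd index. Moreover,
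\[
Y_k(t)\le H\Big(X_1+\sup_{j\ge1}\sum_{i=2}^j(X_i-\eps^2)\Big).
\]
By Kingman's bound~\cite{kingman}, a random walk whose steps have mean $-a<0$ and variance $v$ has expected supremum at most $v/(2a)$. Apply this to the even and odd terms separately, and use $\rho_k\ge\eps$. This gives
\[
\E[Y_k]\le\frac{3Hq}{\eps^2}\le\Delta_k\cdot\frac{12\,m_ke^{-\zeta^2m_k/4}}{\zeta^2\eps^3}.
\]
The last factor is at most $1$ when $m_k\ge C_0\ln(e/\eps)$ and $C_0$ is large enough.
\end{proof}

The last stage of level $g$ is controlled by \eqref{eq:d}, however large its jobs are. It remains to control the earlier stages. Their centered work is
\[
A_g(s,t)=\sum_{k<k_g}\int_s^t(D_k(u)-\rho_k)\,du .
\]
For $c>0$, let $\Gamma^\pm_{g,c}(t)=\sup_{s\le t}[\pm A_g(s,t)-c(t-s)]$. We have $\sum_{k\le k_g}\rho_k=1-\delta_g$, $K\eps^2\le\delta_g/32$ and $b_g\ge4\delta_g$. Together with \eqref{eq:d}, these give
\begin{equation}\label{eq:UZ}
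U_g\le\Gamma^+_{g,\delta_g/16}+\sum_{k<k_g}Y_k,\qquad Z_g\le\Gamma^-_{g,b_g/2}.
\end{equation}
Since $k_1=1$, it follows that $U_1=Z_1=Z_1^*=0$.

For $g\ge2$, give each job in the virtual system a weight $\omega_g\in[0,z_g]$ as follows.
\begin{itemize}
\item If $S\le z_g$, its weight is its remaining work.
\item If $S>z_g$ and the job is in a stage $k<k_g$, its weight is its remaining work in stage $k$ only.
\item Otherwise its weight is $0$.
\end{itemize}
Let $\nu_g=\E\big[\sum_{\text{jobs}}(\omega_g/z_g)^2\big]$. For a job of size $S$ in stage $k$, a positive weight satisfies either $\omega_g\le S\le z_g$ or $\omega_g\le y_k\le z_g$. Lemma~\ref{lem:levels} gives $z_{g+2}\ge16z_g$. Summing geometric series shows that each job has $\sum_g(\omega_g/z_g)^2\le6$. Hence
\begin{equation}\label{eq:nu}
\sum_{g=2}^G\nu_g\le6\,\E[\nv].
\end{equation}

\begin{lemma}\label{lem:fluct}
For $2\le g\le G$ and every $\kappa\in[1,6K]$,
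\[
\E[U_g]+\E[Z_g^*]\lesssim V(z_g)\Big(\frac1{\delta_g}+\frac\Lambda{\delta_{g-1}}\Big)+z_g\Big(\kappa\Lambda+\frac{\nu_g}\kappa\Big).
\]
\end{lemma}

\begin{proof}
Write $z=z_g$, $V=V(z_g)$, $\omega=\omega_g$ and $\nu=\nu_g$. We first show that, for $c\in[\eps/16,1]$ and $v\ge0$,
\begin{equation}\label{eq:tail}
\Prob\Big(\Gamma^\pm_{g,c}>C\Big[(1+v)\frac Vc+z\kappa(\Lambda+v)+\frac{z\nu}\kappa\Big]\Big)\le e^{-v}.
\end{equation}

Let $W(t)$ be the total weight at time $t$. It increases by $S$ when a job of size $S\le z$ arrives, and by $\Delta_k$ when a job of size greater than $z$ enters a stage $k<k_g$. It decreases at rate $\sum_{k<k_g}D_k\le2$. Therefore
\begin{equation}\label{eq:decomp}
A_g(s,t)=\Xi_0(s,t)+\sum_{k=1}^{k_g-1}\frac{\Delta_k}z\,\Xi_k(s,t)+W(s)-W(t).
\end{equation}
Here $\Xi_0$ is the total size of the arrivals with $S\le z$ during $(s,t]$, minus its mean. For $k\ge1$, $\Xi_k$ is $z$ times the number of jobs with $S>z$ that enter stage $k$ during $(s,t]$, minus its mean. The coefficients $\Delta_k/z$ sum to $1$. We assign drift $c/3$ to $\Xi_0$, to the sum, and to $W(s)-W(t)$.

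\emph{The arrival terms.}
By Fact~\ref{fact:lcfs}, each $\Xi_k$ with $k\ge0$ is a centered compound Poisson process. Its jumps lie in $[0,z]$ and its variance rate is at most $V$. Put $\vartheta=\min\{1/z,\,c/(3V)\}$. Since $e^a\le1+a+a^2$ for $|a|\le1$, the process $\exp(\vartheta(\pm\Xi_k(t-u,t)-cu/3))$ is a supermartingale in $u$. Thus
\[
M_k=\sup_{u\ge0}\,[\pm\Xi_k(t-u,t)-cu/3]
\]
satisfies $\Prob(M_k>y)\le e^{-\vartheta y}$, and so $\E[e^{\vartheta M_k/2}]\le2$. The $M_k$ need not be independent, but convexity shows that $M=M_0+\sum_{k\ge1}(\Delta_k/z)M_k$ satisfies $\E[e^{\vartheta M/4}]\le2$. Hence
\begin{equation}\label{eq:M}
\Prob\big(M>4(v+2)(z+3V/c)\big)\le e^{-v}/2 .
\end{equation}

\emph{The weight term.}
At a fixed time, $W$ is a sum of independent contributions of the lanes. Consider a lane whose mean number of jobs is $\bar n\le2/\zeta$. By Fact~\ref{fact:lcfs}(i), its contribution has moment generating function $1/(1-\bar n\phi)$, where $\phi=\E[e^{\vartheta\omega}]-1$ and $\omega$ is the weight of one job in the lane. For any $\vartheta$ with $|\vartheta|\le\zeta/(8z)$, we have $|\phi|\le2|\vartheta|\E[\omega]$ and $|\bar n\phi|\le1/2$. So
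\[
-\ln(1-\bar n\phi)\le\bar n\phi+(\bar n\phi)^2\le\vartheta\bar n\E[\omega]+(1+8/\zeta)\,\vartheta^2\bar n\E[\omega^2].
\]
Summing over the lanes gives $\ln\E[e^{\vartheta(W-\E W)}]\le C\vartheta^2z^2\nu$. Taking $\vartheta=\pm\zeta/(8\kappa z)$, we obtain
\[
\Prob\big(|W-\E W|>Cz(\kappa a+\nu/\kappa)\big)\le2e^{-a}\qquad\text{for all }a\ge0 .
\]
Apply this at the times $s_j=t-jz$, $j\ge0$, with $a=v+3+2\ln(j+1)$. The failure probabilities sum to at most $e^{-v}/2$. For $s\in[s_{j+1},s_j]$, we have $W(s_{j+1})-2z\le W(s)\le W(s_j)+2z$. Outside the failure event, it follows that
\[
|W(s)-W(t)|-\frac c3(t-s)\le Cz\Big(\kappa(1+v)+\frac\nu\kappa\Big)+z\Big(C\kappa\ln(j+2)-\frac{cj}3\Big).
\]
Uniformly in $j$, the last bracket is at most $C\kappa\ln(2\kappa/c)\lesssim\kappa\Lambda$. With \eqref{eq:decomp} and \eqref{eq:M}, this proves \eqref{eq:tail}.

\emph{The two expectations.}
By \eqref{eq:UZ}, \eqref{eq:tail} and Lemma~\ref{lem:pad},
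\[
\E[U_g]\lesssim V/\delta_g+z\kappa\Lambda+z\nu/\kappa .
\]
In the same way, $\Prob(Z_g>a_0+a_1v)\le e^{-v}$ for all $v\ge0$, where
\[
a_0=C(V/b_g+z\kappa\Lambda+z\nu/\kappa),\qquad a_1=C(V/b_g+z\kappa).
\]
The function $Z_g$ is $2$-Lipschitz, so $Z_g^*(t)\le2a_1+\sup_{j\ge0}[Z_g(t-ja_1)-\eps^2ja_1]$. A union bound gives
\[
\Prob\big(Z_g^*>a_0+(2+v)a_1\big)\le\sum_{j\ge0}e^{-v-\eps^2j}\le2\eps^{-2}e^{-v}.
\]
Hence $\E[Z_g^*]\lesssim a_0+\Lambda a_1$. The lemma follows, because $\Lambda/b_g\le1/\delta_g+2\Lambda/\delta_{g-1}$.
\end{proof}

\subsection{Lower bounds for M/GI/1}
The cost of each level will be charged to its own part of the integral \eqref{eq:srpt}. For $1\le g<G$, put
\[
\gamma_g=\frac{V(x_g)}{x_g\,\delta(32x_g)} .
\]

\begin{lemma}\label{lem:srpt}
We have $K\le\ln(1/\eps)\le8L_2$ and $\sum_{g<G}\gamma_g\le512L_2$. Also, $\kappa_g^2\lesssim1+\gamma_g$ for $g<G$.
\end{lemma}

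\begin{proof}
Since $S\le2(S-r/2)$ whenever $S>r$,
\[
1-\rho(r)=\eps+\lambda\E[S\mathbf 1\{S>r\}]\le2\delta(r/2).
\]
We also have $V(r)\ge(r/2)^2\lambda\Prob(S>r/2)$. Substituting both bounds in \eqref{eq:srpt} gives
\[
L_2\ge\frac18\int_0^\infty\frac{\lambda\Prob(S>u)}{\delta(u)}\,du=\frac18\ln\frac1\eps .
\]
For $r\in[64x_g,128x_g]$, we have $V(r)\ge V(x_g)$ and $1-\rho(r)\le2\delta(32x_g)$. This interval therefore contributes at least $\gamma_g/512$ to \eqref{eq:srpt}. The intervals are disjoint, which gives the second claim.

Finally, $\delta(x)-\delta(2x)\le x\lambda\Prob(S>x)\le V(x)/x$. Hence $\delta(x_g)/\delta(2x_g)\le1+\gamma_g$, and Lemma~\ref{lem:levels} gives the third claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Consider a job that is unfinished at real time $t$. Either it is still in the virtual system at time $t$, or it left that system from some level $g$ during $(\tau_g(t),t]$.

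The jobs that finish in a given stage leave the virtual system as a Poisson process. For a Poisson process $\mathcal N$ of rate $r$, the process $e^{\mathcal N(u)-2ru}$ is a supermartingale, so $\E[\sup_u(\mathcal N(u)-2ru)]\le1$. Apply this backwards from time $t$, once for each stage. With $\lambda_g=\lambda\Prob(S>x_{g-1})$, we obtain
\begin{equation}\label{eq:count}
\E[n^{\mathrm{L\text{-}MLF}}(t)]\le\E[\nv]+K+2\sum_{g=1}^G\lambda_g\,\E[t-\tau_g(t)] .
\end{equation}
This step needs no independence between the lags and the departures.

Let $t'$ be the last slot boundary not after $t$. By \eqref{eq:d}, $t-\tau_g(t)\le h+\frac43Q_g(t')/\delta_{g-1}$. We now apply Lemma~\ref{lem:path}. The terms containing $h$ contribute to \eqref{eq:count} at most
\[
C\lambda\,8^GRh/\eps=C\,8^G\eps\lesssim1 .
\]
Level $1$ contributes nothing else, since $U_1=Z_1^*=0$.

Consider level $g+1$, where $1\le g<G$. Every job that enters this level has completed all of stage $k_g$. So $\lambda_{g+1}\Delta_{k_g}\le\rho_{k_g}\le B\delta_g$, which means $\lambda_{g+1}/\delta_g\le B\kappa_g/x_g$. Apply Lemma~\ref{lem:fluct} with $\kappa=\kappa_g$ to each of the levels $2,\dots,g+1$. The remaining contribution $T_g$ of level $g+1$ to \eqref{eq:count} satisfies
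\[
T_g\lesssim\frac{\kappa_g}{x_g}\sum_{f=2}^{g+1}8^{\,g+1-f}\Big[V(z_f)\Big(\frac1{\delta_f}+\frac\Lambda{\delta_{f-1}}\Big)+z_f\Big(\kappa_g\Lambda+\frac{\nu_f}{\kappa_g}\Big)\Big].
\]
In this sum, $1/\delta_f$ and $1/\delta_{f-1}$ grow by a factor of at least $32$ from one term to the next. By Lemma~\ref{lem:levels}, $z_f\le32\cdot16^{-(g+1-f)}x_g$, and so $V(z_f)\le32^2V(x_g)$. Therefore
\[
T_g\lesssim\frac{V(x_g)}{x_g}\Big(\frac{\kappa_g}{\delta_{g+1}}+\frac{\Lambda\kappa_g}{\delta_g}\Big)+\Lambda\kappa_g^2+\sum_{f=2}^{g+1}2^{-(g+1-f)}\nu_f .
\]
We have $\delta_{g+1}=\delta(z_{g+1})/B\ge\delta(32x_g)/B$. The two upper bounds on $\kappa_g$ in Lemma~\ref{lem:levels} now give
\[
\frac{\kappa_g}{\delta_{g+1}}\le\frac{6KB}{\delta(32x_g)},\qquad
\frac{\kappa_g}{\delta_g}\le\frac{\kappa_g^2}{\delta(x_g)}\le\frac{36B}{\delta(32x_g)} .
\]
So the first term in the bound on $T_g$ is $O(\Lambda\gamma_g)$. By Lemma~\ref{lem:srpt}, the second is $O(\Lambda(1+\gamma_g))$. Sum over $g$, and use \eqref{eq:nu}, \eqref{eq:nv} and Lemma~\ref{lem:srpt}. For every $t$, this gives
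\[
\E[n^{\mathrm{L\text{-}MLF}}(t)]\lesssim\E[\nv]+\Lambda K+\Lambda\sum_{g<G}\gamma_g\lesssim\Lambda(L_1+L_2).
\]
Dividing by $\lambda$ proves the first inequality of the theorem, and \eqref{eq:lb} gives the second. The case $\eps>1/32$ is proved in Appendix~\ref{app:light}.\qed

\subsection{Beyond Non-Clairvoyant Algorithms}
One might expect that full knowledge of each job would make $O(L_1+L_2)$ attainable, as in Graham's bound. For online algorithms it does not.

\begin{proposition}\label{prop:graham}
For every sufficiently large integer $M$, there is an instance with independent tasks, $N=M^2$ and $1-\rho=2^{-M}/M$, on which every online algorithm $\pi$ satisfies
\[
F^\pi=\Omega(\sqrt\Lambda)\cdot\big(\E[\sigma]+F^{\SRPT}\big),
\]
even if it sees each job completely on arrival.
\end{proposition}

\begin{proof}
Small jobs have $N$ unit tasks and arrive at rate $1-1/M$. For $i=1,\dots,M$, large jobs of class $i$ have a single task and size $S=M4^i$, and they arrive at rate $8^{-i}/M^2$. Class $i$ has load $2^{-i}/M$. Thus $\eps=2^{-M}/M$, $\Lambda=\Theta(M)$ and $L_1\le M+1$.

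To bound $L_2$, split the integral \eqref{eq:srpt} as follows.
\begin{itemize}
\item The range $r<1$ contributes at most $1/2$.
\item On $[1,4M)$ we have $V(r)\le4$ and $1-\rho(r)=1/M$. This range contributes at most $2M$.
\item On $[M4^i,M4^{i+1})$, extended to infinity when $i=M$, we have $V(r)\le5\cdot2^i$ and $1-\rho(r)=2^{-i}/M$. Each such range contributes at most $5/2$.
\end{itemize}
Hence $L_1+L_2\lesssim M$. It suffices to show that $\lambda F^\pi\ge m:=\lfloor M^{3/2}/8\rfloor$.

Suppose that $\lambda F^\pi<m$, and put $H=2N$. By Markov's inequality, the time average of $\Prob(n^\pi(t)\le2m)$ is eventually at least $1/2$. Let $\mathcal E_t$ be the event that no large job, and at most $H-8m$ small jobs, arrive during $(t,t+H]$. It is independent of $n^\pi(t)$. For $j=H-8m$, the bounds $j!\le e\sqrt j\,(j/e)^j$ and $\ln(H/j)\ge1-j/H$ give
\[
\Prob(\mathcal E_t)\ge e^{-2/7}\,\frac{e^{-H}H^j}{j!}\ge\frac{e^{-2/7}}{e\sqrt H}\,e^{-64m^2/H}=\Omega\big(e^{-M/2}/M\big).
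\]

A large job uses at most one machine. So if $n^\pi(t)\le2m$ and $\mathcal E_t$ occurs, the work done during $(t,t+H]$ is at most
\[
2m+(H-8m)+2mH/N=H-2m .
\]
Averaging over $t$, the expected fraction of capacity left idle during $[0,T]$ is $\Omega(e^{-M/2}/M^2)$ for all large $T$.

On the other hand, the expected idle capacity during $[0,T]$ equals $\eps T$ plus the expected remaining work at time $T$. Sizes are bounded and $F^\pi$ is finite, so this remaining work is bounded along some sequence $T\to\infty$. Hence $2^{-M}/M=\Omega(e^{-M/2}/M^2)$, which is false for large $M$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For Poisson arrivals of i.i.d.\ jobs with preemptive tasks and a known distribution, the best competitive ratio that non-clairvoyant scheduling can guarantee is $\Theta(\log\frac e{1-\rho})$. This holds for every number of machines, with arbitrary precedence constraints and only a finite mean workload. The constant in our upper bound is large, and we have not tried to reduce it.

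Our analysis does not cover the non-preemptive tasks allowed in~\cite{lishroff}. It also remains open whether the same ratio can be attained without knowing the distribution, and whether a clairvoyant online algorithm can match the factor $\sqrt\Lambda$ in Proposition~\ref{prop:graham}.

\appendix
\section{Proof of Lemma~\ref{lem:levels}}\label{app:levels}
Start with $k_1=1$. If $K>1$, then $\kappa_1=1$ satisfies the required bounds. Suppose that $k_g<K$ has been chosen. Let $k^*$ be the first index with $y_{k^*}\ge32x_g$. We will choose $k_{g+1}\le k^*$ with $y_{k_{g+1}}>16x_g$. Any such choice satisfies $x_{g+1}\ge16x_g$ and
\[
x_g\le z_{g+1}\le y_{k^*-1}<32x_g .
\]
If $k^*=K$, take $k_{g+1}=K$ and stop.

Otherwise, consider the indices $k\le k^*$ with $y_k>16x_g$. Their lengths $\Delta_k$ sum to at least $y_{k^*}-16x_g\ge y_{k^*}/2$. The numbers
\[
a_k=\max\{1/K,\ B^{-(k^*-k)/2}\}
\]
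sum to at most $3$ over these indices. So one of them satisfies $\Delta_k\ge a_ky_{k^*}/6\ge a_ky_k/6$. Take $k_{g+1}$ to be this index $k$. Then $1\le\kappa_{g+1}\le6K$ and $\kappa_{g+1}^2\le36B^{k^*-k}$.

Finally, $2y_k>32x_g>y_{k^*-1}$, so $\delta(2y_k)\le B^{1-k^*}$. Hence $B^{k^*-k}\le B\,\delta(y_k)/\delta(2y_k)$, which gives the last bound.\qed

\section{Proof of Theorem~\ref{thm:main} for $\rho<31/32$}\label{app:light}
In this range, L-MLF uses a single stage with $m=\lceil2L_1/\eps\rceil$ lanes, run in real time. Each job joins a uniformly random lane. Each lane serves its most recent job, and runs each of its $c$ ready tasks at rate $\min\{1,N/(mc)\}$. This rule is feasible and non-clairvoyant.

A job needs at most $\sigma+mS$ units of lane time. The load of a lane is therefore $u\le L_1/m+\rho\le1-\eps/2$. By Fact~\ref{fact:lcfs}, the long-run mean number of jobs is
\[
\frac{mu}{1-u}\le\frac2\eps\,(L_1+m\rho)\le\frac2\eps\Big(L_1+\frac{2L_1}\eps+\rho\Big).
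\]
Since $\eps>1/32$ and $\rho\le L_2$, this is $O(L_1+L_2)$.\qed

\end{document}
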